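# MINIMAL REGULARIZATION OF LINEAR PROGRAMS WITH EQUILIBRIUM CONSTRAINTS IS $\Sigma_2^P$-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least 1-norm change in the right-hand side and cost that makes a linear program with equilibrium constraints (LPEC) solvable, the matrices being held fixed. Deciding whether this distance is below a given number is $\Sigma_2^P$-complete. This holds when the complementarity matrix is the identity and there is one side constraint, and also when it is symmetric positive semidefinite and there is none. Unless the polynomial hierarchy collapses, no polynomial-time method always finds a correction within an exponential factor of the distance, even if it can solve LPECs globally at unit cost. With a single complementarity condition the decision problem is NP-complete. In total dimension $\nu$ the distance can be computed in time $2^{O(\nu^2)}$ times a polynomial, and under the exponential time hypothesis the exponent cannot be $o(\nu^2)$. Unconditionally, a formulation of the distance that is jointly convex in the right-hand side and its variables, apart from complementarity conditions, needs $\Omega(\nu^2)$ such conditions in the worst case.

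**Key words.** Linear programs with equilibrium constraints, distance to solvability, polynomial hierarchy, P-matrices.

**AMS subject classifications.** 90C33, 90C31, 90C60

## 1. Introduction

The subject of this paper is the repair of a problem

$$
\min_{x,y}\ c^Tx+d^Ty\quad\text{s.t.}\quad Ax+By\ge b,\quad 0\le y\perp Nx+My-q\ge0,\quad x\ge0, \tag{1.1}
$$

that is infeasible or unbounded. Here $x\in R^n$, $y\in R^m$, and there are $p$ side constraints $Ax+By\ge b$. Write $r=(b,q)$ and $f=(c,d)$. For fixed matrices, let $\mathcal S$ be the set of pairs $(r,f)$ for which (1.1) has an optimal solution. The *distance to solvability* is

$$
\rho(r,f):=\inf\{\|r'-r\|_1+\|f'-f\|_1\mid (r',f')\in\mathcal S\}. \tag{1.2}
$$

Mangasarian [11] set out to make (1.1) solvable by a minimal perturbation, and proceeded in two stages. First, a primal and a dual Phase I linear program correct $r$ and $f$ separately, so that the linear relaxation of (1.1) becomes solvable. Second, complementarity is replaced by the exact penalty $\alpha e^T\min\{y,Nx+My-q\}$. He remarked that a single, more complicated, regularization could replace the two stages. We determine how complicated it must be if the change in $(r,f)$ is to be nearly minimal.

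For $m=0$ the two Phase I values add up to $\rho$. For $m=1$ there is already room for improvement. The problem

$$\min\ x-2y\quad\text{s.t.}\quad 0\le x\le1,\quad 0\le y\perp y-x\ge0$$

has the unique solution $(1,1)$, so $\rho=0$. Its relaxation is unbounded, and Phase I changes $d$ from $-2$ to $0$. For every $\alpha>0$ the penalty problem then returns $(0,0)$, the worst feasible point. This does not contradict [11, Theorem 3.1], which assumes a bounded relaxation. Our hard instances also have unbounded relaxations.

The correction of linear systems and linear programs has a large literature [1, 5]. For LPECs, Hu et al. [8] gave a finite method that certifies infeasibility, unboundedness or optimality. The closest lower bounds known to us concern bilevel linear programs. Rodrigues et al. [13] proved that unboundedness is NP-complete, and Sugishita and Carvalho [16] proved that existence of an optimal solution is DP-complete. Both questions can be answered with an NP oracle. Hardness is also known for inverse problems: certain inverse linear programs are NP-complete [2], and partial inverse versions of many combinatorial problems are $\Sigma_2^P$-complete [18]. Those problems prescribe a target for the solution and the admissible changes of the data. In (1.2) every entry of $r$ and $f$ may move, and the only requirement is that a solution exist.

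The paper runs as follows, with $\nu:=n+m+p$. Section 2 gives upper bounds. It also shows that, among S-matrices, the P-matrices are exactly those for which $r$ and $f$ can always be corrected separately when $B=0$. Section 3 contains the main result: comparing $\rho$ with a given number is $\Sigma_2^P$-complete, and an exponential gap does not make it easier. Section 4 proves NP-completeness for $m=1$ and two lower bounds with exponent $\nu^2$. One concerns running time and assumes the exponential time hypothesis. The other counts convex pieces and is unconditional. By comparison, $2^m$ linear programs suffice to solve either (1.1) or the penalty problem of [11].

### 1.1. Notation and Background

We write $z=(x,y)$, use $e$ for a vector of ones, and set $a_+=\max\{a,0\}$. Inputs to algorithms are rational, with bit length $L$. The problem DIST asks, given an LPEC and a rational $\kappa>0$, whether $\rho<\kappa$. Since $\mathcal S$ is a cone containing the origin, $\rho$ is finite and positively homogeneous.

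Let $F(r)$ be the feasible set of (1.1). It is the union, over $J\subseteq\{1,\dots,m\}$, of the polyhedra

$$F_J(r):=\{z\in F(r)\mid y_j=0\ (j\notin J),\ (Nx+My-q)_j=0\ (j\in J)\}.$$

A nonempty $F_J(r)$ has recession cone $F_J(0)$. Hence

$$
(r,f)\in\mathcal S\iff F(r)\ne\emptyset,\ \text{ and } f^T\zeta\ge0\text{ on }F_J(0)\text{ whenever }F_J(r)\ne\emptyset. \tag{1.3}
$$

The matrix $M$ is an S-matrix if $M\hat y>0$ for some $\hat y\ge0$. It is a P-matrix if its principal minors are positive. A P-matrix is an S-matrix, and for it the problem $0\le y\perp My-q\ge0$ has a unique solution $Y(q)$, which is positively homogeneous and Lipschitz in $q$ [3]. For $M=I$ we have $Y(q)=q_+$.

We use three facts from complexity theory.

* Given a formula $\varphi(\sigma,\tau)$ in conjunctive normal form, it is $\Sigma_2^P$-complete to decide whether some $\sigma$ makes $\varphi(\sigma,\cdot)$ unsatisfiable [15, 17].
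* It is NP-complete to decide whether a graph has a cut with at least a given number of edges [7].
* Under the exponential time hypothesis (ETH), 3-SAT with $s$ clauses cannot be decided in time $2^{o(s)}$ [9].

## 2. Structure of the Solvable Data

We begin with the upper bounds that the later sections will match.

**THEOREM 2.1. Upper Bounds.**

*(i) DIST belongs to $\Sigma_2^P$, and to NP for each fixed $m$.*

*(ii) The number $\rho$ can be computed in time $2^{O(\nu^2)}L^{O(1)}$.*

**Proof.** For each $J$ consider the cones $\{r\mid F_J(r)\neq\emptyset\}$ and $\{f\mid f^T\zeta\ge0\text{ on }F_J(0)\}$. Each is generated by $O(\nu)$ vectors. Up to sign, these are unit vectors together with columns (for the first cone) or rows (for the second) of the constraint matrix. By Cramer's rule, each cone is described by $2^{O(\nu)}$ linear inequalities of size $L^{O(1)}$, which can be listed in time $2^{O(\nu)}L^{O(1)}$.

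Taking all $J$ together gives an arrangement of $2^{O(\nu)}$ hyperplanes in the space of pairs $(r,f)$, whose dimension is at most $2\nu$. By a cell we mean a relatively open face of the arrangement, of any dimension. By (1.3), $\mathcal S$ is a union of cells.

(i) Add the facet hyperplanes of the 1-norm ball of radius $\kappa$ about $(r,f)$. If $\rho<\kappa$, some cell lies both in $\mathcal S$ and in the open ball. Its closure is a polytope whose vertices have polynomial size. The average of a maximal affinely independent set of these vertices lies in the cell and also has polynomial size.

Guess this point $(r',f')$ and a set $J$ with $F_J(r')\ne\emptyset$. The rest of (1.3) is a statement about all index sets, and for each of them it can be checked by linear programming. For fixed $m$ we can check them all.

(ii) There are $2^{O(\nu^2)}$ cells. List them by inserting one hyperplane at a time and using linear programming. Test one point of each cell by (1.3). For each cell in $\mathcal S$, compute the distance to its closure by a linear program, and take the least value. □

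The Phase I correction treats $r$ and $f$ independently. This is exact for linear programs because $\mathcal S$ is then a Cartesian product. The next theorem shows how far that property extends.

**THEOREM 2.2. Separate Correction of Right-Hand Side and Cost.**

*(i) If $M$ is a P-matrix and $B=0$, then $\mathcal S$ is the product of a set of right-hand sides and a set of costs, and*

$$
\rho=\min\{e^Ts\mid Ax+s\ge b,\ x,s\ge0\}+\max\{-f^Tz\mid z\in\operatorname{conv}F(0),\ z\le e\}. \tag{2.1}
$$

*On these instances DIST belongs to coNP.*

*(ii) If $M$ is an S-matrix but not a P-matrix, there is a column $N$ such that, with $n=1$ and $p=0$, the set $\mathcal S$ is not such a product.*

**Proof.** (i) The set $F(r)$ consists of the points $(x,Y(q-Nx))$ with $Ax\ge b$ and $x\ge0$. Let $\bar x$ be such an $x$, and let $\zeta=(\xi,Y(-N\xi))\in F(0)$. By the Lipschitz property, the feasible point with $x=\bar x+t\xi$ is $t\zeta+O(1)$ as $t\to\infty$. Together with (1.3), this shows that a feasible problem is solvable exactly when $f^T\zeta\ge0$ on all of $F(0)$. Thus $\mathcal S$ is a product.

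The first term of (2.1) is the distance to the first factor. The cone $\operatorname{conv}F(0)=\sum_JF_J(0)$ is polyhedral, so by duality the second term is the distance to the second factor. By Carathéodory's theorem a maximizer lies in the sum of at most $n+m$ cones $F_J(0)$. Their index sets certify $\rho\ge\kappa$.

(ii) Choose an inclusion-minimal $J$ with $\det M_{JJ}\le0$. Fix $j\in J$ and put $J'=J\setminus\{j\}$. Then $\det M_{J'J'}>0$, the empty determinant being $1$. Define $\pi\in R^m$ by $\pi_j=-1$, $\pi_{J'}^T=M_{jJ'}M_{J'J'}^{-1}$, and $\pi_i=0$ for $i\notin J$. Then

$$\pi^TM_{\cdot i}=0\quad(i\in J'),\qquad \pi^TM_{\cdot j}=-\det M_{JJ}/\det M_{J'J'}\ge0 .$$

Let $\bar y$ be the indicator vector of $J'$, let $\bar w$ be that of the complement of $J$, and set $N=\bar w-M\bar y$. Then $\pi^TN=0$. The vector $\zeta=(1,\bar y)$ lies in $F_K(0)$ precisely for $K=J'$ and $K=J$.

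There is a $q$ with $F(q)\ne\emptyset$ and $\pi^Tq<0$. If some $\pi_i>0$, take minus the $i$th unit vector, for which $z=0$ is feasible. Otherwise take $q=M\hat y>0$ with $\hat y\ge0$, for which $(0,\hat y)$ is feasible.

At a point of $F_{J'}(q)\cup F_J(q)$, the vector $y$ vanishes outside $J$ and $w=Nx+My-q$ vanishes on $J'$. This gives $\pi^Tq=(\pi^TM_{\cdot j})y_j+w_j\ge0$, so both pieces are empty.

The linear function $g(z)=\sum_{i\notin J'}y_i+\sum_{i\in J'}(Nx+My)_i$ is nonnegative on $F(0)$. Since $M_{J'J'}$ is nonsingular, it vanishes there only on multiples of $\zeta$. It is therefore positive on $F_K(0)\setminus\{0\}$ for $K\ne J',J$. By compactness, $f^Tz:=\gamma g(z)-x$ is nonnegative on all these cones for large $\gamma$. Hence $\mathcal S$ contains $(q,f)$, and it also contains $(0,0)$. It does not contain $(0,f)$, because $f^T\zeta=-1$. □

The first step of (i) parallels [16, Theorem 3.3], which treats bilevel programs without coupling constraints. Part (ii) uses the classical overlap of adjacent complementary cones [14]; see also [12].

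## 3. Hardness of Minimal Regularization

We now relax each hypothesis of Theorem 2.2(i) slightly. In both constructions the right-hand side chooses $\sigma$, and a direction of unboundedness supplies $\tau$. The difficulty is to prevent a perturbation from disabling every choice of $\sigma$ at once.

Let $\varphi(\sigma,\tau)$ be in conjunctive normal form, with each clause $C$ regarded as a set of literals. The variables of $\sigma$ have indices $1,\dots,k$, and those of $\tau$ have larger indices. Call $\varphi$ a *yes formula* if some $\sigma$ makes $\varphi(\sigma,\cdot)$ unsatisfiable, and a *no formula* otherwise. We assume that $\varphi$ is satisfiable. This can be arranged, without changing the answer, by adding one new $\sigma$-variable to every clause.

Let $x=(x_0,u,v)\ge0$. For a literal $\lambda$ of variable $i$, write $x_\lambda=u_i$ if $\lambda$ is positive and $x_\lambda=v_i$ if it is negative. We use a standard encoding of clauses by plus functions:

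$$\psi(x):=-x_0+\sum_C\Big(x_0-\sum_{\lambda\in C}x_\lambda\Big)_++\sum_{i>k}\min\{u_i,v_i\}.$$

Let $E_\sigma(x)$ be the sum of $x_\lambda$ over the $k$ literals that $\sigma$ makes false. Let $\xi(\sigma,\tau)$ be the 0–1 vector in which $x_0=1$ and each $x_\lambda$ is the truth value of $\lambda$.

**LEMMA 3.1. Encoding of a Formula.**

*(i) If $\varphi(\sigma,\cdot)$ is unsatisfiable, then $\psi(x)+E_\sigma(x)\ge0$ for all $x\ge0$.*

*(ii) If $\varphi(\sigma,\tau)$ is true, then $\psi(\xi(\sigma,\tau))=-1$.*

**Proof.** (i) For $i>k$, make variable $i$ true exactly when $u_i\ge v_i$. Its false literal then has $x_\lambda=\min\{u_i,v_i\}$. Some clause $C$ has only false literals, so $\sum_{\lambda\in C}x_\lambda\le E_\sigma(x)+\sum_{i>k}\min\{u_i,v_i\}$. Keeping only this clause in $\psi$ gives $\psi(x)\ge-E_\sigma(x)$.

(ii) Every term other than $-x_0$ vanishes. □

Both constructions contain the conditions

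$$
y_C=\Big(x_0-\sum_{\lambda\in C}x_\lambda+q_C\Big)_+\ \text{ for all }C,\qquad y_i=(u_i-v_i+q_i)_+\ \text{ for }i>k. \tag{3.1}
$$

These are complementarity conditions whose matrix is the identity. When their $q$-entries vanish, the linear function

$$\ell(z):=-x_0+\sum_Cy_C+\sum_{i>k}(u_i-y_i)$$

equals $\psi(x)$. Here is the main result.

**THEOREM 3.2. Identity Matrix and One Side Constraint.** *Given $\varphi$ and a rational $\varepsilon\in[0,1)$, one can construct in polynomial time an LPEC with $M=I$, $p=1$, $q=0$, $b=-\varepsilon$, and all other entries in $\{-1,0,1\}$ and independent of $\varepsilon$, such that:*

*(i) For a yes formula, $\rho=\varepsilon$, and the infimum (1.2) is not attained.*

*(ii) For a no formula, $\rho=1$, and no change of the right-hand side alone, however large, makes the LPEC solvable.*

*In particular DIST is $\Sigma_2^P$-complete, even for $M=I$, $p=1$ and data in $\{-1,0,1\}$.*

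**Proof.** Minimize $f^Tz:=\ell(z)$ subject to (3.1), to the further conditions $y_i=(u_i-v_i+q_i)_+$ for $i\le k$, and to the side constraint $\sum_{i\le k}(y_i-u_i)\ge b$. For any right-hand side $r'=(b',q')$, the vector $y$ is determined by $x$, and the side constraint reads

$$
\sum_{i\le k}\min\{u_i,\ v_i-q'_i\}\le-b'. \tag{3.2}
$$

We shall use the following observation twice.

$(*)$ Let $\varphi(\sigma,\tau)$ be true, and let $x=t\,\xi(\sigma,\tau)$ satisfy (3.2) for all $t\ge0$. Then $(r',f')\notin\mathcal S$ whenever $\|f'-f\|_1<1$.

Indeed, the corresponding feasible points are $t\zeta+O(1)$, where $\zeta$ is a 0–1 vector. By Lemma 3.1(ii) we have $f^T\zeta=-1$, and so $f'^T\zeta<0$.

(i) Let $\varphi(\sigma,\cdot)$ be unsatisfiable and let $\delta>0$. For $i\le k$, put $q'_i=\delta$ if $\sigma_i$ is true and $q_i'=-\delta$ if it is false. Leave the other entries of $q$ at zero. Let $b'$ be $\delta$ times the number of true $\sigma_i$. Then (3.2) becomes

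$$
\sum_{\sigma_i\text{ true}}\min\{u_i+\delta,\ v_i\}+\sum_{\sigma_i\text{ false}}\min\{u_i,\ v_i+\delta\}\le0, \tag{3.3}
$$

which says that $E_\sigma(x)=0$. The point $x=0$ is feasible, and the objective is nonnegative by Lemma 3.1(i). Hence $\rho\le\varepsilon+2k\delta$ for every $\delta>0$.

Conversely, let $(r',f')$ be at distance at most $\varepsilon$ from $(r,f)$. On the ray of any satisfying assignment, the left side of (3.2) is at most

$$\|q'\|_1\le\varepsilon-|b'+\varepsilon|\le-b'.$$

By $(*)$, the pair $(r',f')$ is not in $\mathcal S$.

(ii) Take any $r'$ with $F(r')\ne\emptyset$. Make $\sigma_i$ true exactly when $q'_i\ge0$, and choose $\tau$ with $\varphi(\sigma,\tau)$ true. On the ray through $\xi(\sigma,\tau)$, the left side of (3.2) equals $\sum_{i\le k}\min\{0,-q'_i\}$. This is its least value over all $x\ge0$, so the whole ray satisfies (3.2). By $(*)$, solvability requires $\|f'-f\|_1\ge1$.

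On the other hand, deleting the term $-x_0$ from the original objective gives a feasible problem with a nonnegative objective. Thus $\rho=1$.

The last assertion follows from Theorem 2.1(i) on taking $\varepsilon=0$ and $\kappa=1$. □

**COROLLARY 3.3. No Nearly Minimal Regularization.** *Fix a positive integer $a$. Suppose that a polynomial-time algorithm with an NP oracle returns, for every LPEC with $M=I$, $p=1$ and $\rho>0$, a pair in $\mathcal S$ at distance at most $2^{\nu^a}\rho$ from the given data. Then $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$.*

**Proof.** Apply Theorem 3.2 with $\varepsilon=2^{-\nu^a-1}$. The returned pair is at distance at most $1/2$ for a yes formula, and at least $1$ for a no formula. □

With an NP oracle one can globally solve rational LPECs, mixed integer linear programs and the penalty problems of [11] in polynomial time. The corollary therefore covers every polynomial-time procedure that uses such problems as subroutines, however it chooses their data and penalty parameters.

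**Remark 3.4.** The values in Theorem 3.2 are unchanged if we measure the distance to the interior of $\mathcal S$. In (i), lower $b'$ by $\delta/2$ and add $\delta e$ to $f$. For all nearby right-hand sides, $x=0$ is feasible and the left side of (3.3) stays below $\delta$ on the feasible set, which bounds $E_\sigma$. Moreover $\ell-\psi$ is bounded, and all nearby costs dominate $f$. In (ii), lower $b$ by $\delta$ and add $\delta e$ to the corrected cost.

The second construction needs no side constraint, and feasibility is never in question.

**THEOREM 3.5. Positive Semidefinite Matrix and No Side Constraints.** *Given $\varphi$ and a rational $\varepsilon\in(0,1)$, one can construct in polynomial time an LPEC with $p=0$ and symmetric positive semidefinite $M$, feasible for every $q$, such that:*

*(i) For a yes formula, $\rho\le\varepsilon$.*

*(ii) For a no formula, $\rho\ge1$.*

*In particular DIST is $\Sigma_2^P$-complete on this class.*

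**Proof.** Put $\delta=\varepsilon/(2k)$. For $\eta\in R^5$ and scalars $u,v\ge0$, let

$$W\eta:=(\eta_1+\eta_3,\ \eta_2+\eta_4,\ \eta_2+\eta_3+\delta\eta_5),\qquad \omega(u,v):=(u,\ v,\ u+v).$$

The constraints are (3.1), with zero $q$-entries, and for each $i\le k$ the block

$$
0\le\eta^i\perp W^T\big(W\eta^i-\omega(u_i,v_i)\big)+g^i\ge0,\qquad g^i=(1,1,0,0,0). \tag{3.4}
$$

Thus $-g^i$ is part of $q$, and $M$ is block diagonal with blocks $1$ and $W^TW$. The objective is

$$f^Tz:=\frac1\delta\Big(\ell(z)+\sum_{i\le k}(\eta^i_1+\eta^i_2)\Big).$$

We first study one block with an arbitrary vector $g$. Its solutions are the minimizers of $\frac12\|W\eta-\omega(u,v)\|_2^2+g^T\eta$ over $\eta\ge0$. Since $W$ is nonnegative and has no zero column, $\|W\eta\|_2$ is bounded below on $\eta\ge0$ by a positive multiple of $\|\eta\|_2$. A minimizer therefore exists, and the LPEC is feasible for every $q$.

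Far from the origin, the block is governed by the linear program

$$
\min\{g^T\eta\mid W\eta=\omega(u,v),\ \eta\ge0\}. \tag{3.5}
$$

To make this precise, let $\eta(t)$ solve the block for the input $(\bar u+tu,\bar v+tv)$, where $\bar u,\bar v\ge0$. Let $\eta^*$ solve (3.5), and let $\bar\eta\ge0$ satisfy $W\bar\eta=\omega(\bar u,\bar v)$. Comparison with $\bar\eta+t\eta^*$ gives

$$\tfrac12\|W\eta(t)-\omega(\bar u+tu,\bar v+tv)\|_2^2+g^T\eta(t)\le g^T(\bar\eta+t\eta^*).$$

Hence $\eta(t)=O(t)$. Dividing by $t^2$ shows that every limit point of $\eta(t)/t$ is feasible for (3.5). Dropping the square and dividing by $t$ shows that every such limit point is optimal.

The feasible points of (3.5) are

$$\big(\eta_1,\ \eta_2,\ u-\eta_1,\ v-\eta_2,\ (v+\eta_1-\eta_2)/\delta\big),\qquad 0\le\eta_1\le u,\quad 0\le\eta_2\le v.$$

On them $g^T\eta$ equals a constant plus $a_1\eta_1+a_2\eta_2$, where

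$$a_1=g_1-g_3+g_5/\delta,\qquad a_2=g_2-g_4-g_5/\delta .$$

A small change of $g$ can thus make either coefficient negative, but not both.

(i) Let $\varphi(\sigma,\cdot)$ be unsatisfiable. Change $g^i_5$ to $2\delta$ if $\sigma_i$ is true, and to $-2\delta$ otherwise. The total change is $\varepsilon$. The pair $(a_1,a_2)$ becomes $(3,-1)$ or $(-1,3)$, so the unique solution of (3.5) has $\eta_1+\eta_2=v$ or $\eta_1+\eta_2=u$, respectively.

Let $\bar z+t\zeta$ be any feasible half-line, and let $\xi$ be the $x$-part of $\zeta$. The limit property gives $\delta f^T\zeta=\psi(\xi)+E_\sigma(\xi)$, which is nonnegative by Lemma 3.1(i). By (1.3) the perturbed problem is solvable.

(ii) Let $(r',f')$ be at distance less than $1$ from $(r,f)$. In every block $a_1+a_2>1$. Make $\sigma_i$ true if $a_1>0$ in block $i$. Otherwise make it false, and note that then $a_2>0$. Choose $\tau$ with $\varphi(\sigma,\tau)$ true, and take feasible points $z(t)$ with $x=t\,\xi(\sigma,\tau)$.

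The unique solution of (3.5) is $(0,0,1,0,0)$ in a true block and $(0,0,0,1,1/\delta)$ in a false block. Thus $z(t)/t\to\zeta$, where $\|\zeta\|_\infty\le1/\delta$ and $f^T\zeta=-1/\delta$. It follows that $f'^T\zeta<0$, and the perturbed problem is unbounded. □

## 4. Dependence on the Dimensions

The remaining lower bounds come from one construction. Consider a system with integer coefficients and a parameter $\theta\in[0,1]^k$:

$$
G\theta+Hs+U\eta\ge g,\qquad s\ge0,\qquad\eta\in\{0,1\}^h. \tag{4.1}
$$

Call it *consistent at $\theta$* if it has a solution $(s,\eta)$. Call it *strongly inconsistent at $\theta$* if it has none even after $g$ is replaced by $g-e$.

**LEMMA 4.1. Embedding of a Parametric System.** *Given (4.1) and a rational $\varepsilon\in(0,1)$, one can construct in polynomial time an LPEC with data $(r,f)$, and an affine map $\theta\mapsto r(\theta)$, with the following properties. We have $B=0$ and $m=h+1$, with $M=0$ if $h=0$. The dimension $\nu$ does not depend on $\varepsilon$ and is linear in the number of rows, variables and parameters of (4.1). Moreover, for $\theta\in[0,1]^k$:*

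*(i) If (4.1) is strongly inconsistent at $\theta$, then $(r(\theta),f)\in\mathcal S$ and $\rho(r,f)\le\varepsilon$.*

*(ii) If (4.1) is consistent at $\theta$, then $\rho(r(\theta),f)>0$.*

*(iii) If (4.1) is consistent at every $\theta\in[0,1]^k$, then $\rho(r,f)\ge1$.*

**Proof.** Let $\Lambda$ be the largest of $1$ and the absolute values of the entries of $G$ and $U$. Put $\beta=1/(3\Lambda(h+1))$ and $\delta=\varepsilon\beta/k$. We prove the lemma with $\varepsilon\beta$ and $\beta$ in place of the bounds $\varepsilon$ and $1$. Dividing $r$, $r(\theta)$ and $f$ by $\beta$ then gives the stated form.

With $x=(x_0,u,s,\eta)\ge0$, minimize $-y_0$ subject to

$$\delta u\ge0,\qquad-\delta u\ge-\delta e, \tag{4.2}$$

$$-u\ge-e,\qquad-\eta\ge-e,\qquad Gu+Hs+U\eta+x_0e\ge g, \tag{4.3}$$

$$0\le y_j\perp y_j-2\eta_j+1\ge0\qquad(j=1,\dots,h), \tag{4.4}$$

$$0\le y_0\perp x_0+\Lambda\sum_{j=1}^h(\eta_j-y_j)-1\ge0. \tag{4.5}$$

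Obtain $r(\theta)$ by replacing the right-hand sides in (4.2) by $\delta\theta$ and $-\delta\theta$. This forces $u=\theta$, and $\|r(\theta)-r\|_1=k\delta=\varepsilon\beta$.

(i) The problem with right-hand side $r(\theta)$ is feasible: take $u=\theta$, $s=0$, $\eta=0$, $y=0$ and $x_0$ large. By (4.4), every feasible point has $\eta_j-y_j=\min\{\eta_j,1-\eta_j\}$. If $y_0>0$, then (4.5) gives

$$x_0+\Lambda\sum_j\min\{\eta_j,1-\eta_j\}=1.$$

Rounding $\eta$ to a nearest binary vector would then solve (4.1) with $g-e$ in place of $g$. Hence $y_0=0$ on the whole feasible set, and the problem is solvable.

For the other two parts we need the following claim. *Suppose that $(r',f')$ differs from $(r,f)$ by at most $\beta$ in each entry other than the right-hand sides of (4.2). Suppose also that some point of $F(r')$ has $\|u-\theta\|_1\le\beta$, where (4.1) is consistent at $\theta$. Then the perturbed problem is unbounded.*

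To prove the claim, keep this $u$, which satisfies all constraints involving $u$ alone. Let $(s,\hat\eta)$ solve (4.1) at $\theta$, and set $\eta=(1-\beta)\hat\eta$. The perturbed constraints (4.3) hold for all $x_0\ge\bar x_0:=(\Lambda+\Lambda h+1)\beta$.

The perturbed conditions (4.4) determine $y_1,\dots,y_h\ge0$, and $y_j\ge1-3\beta$ when $\hat\eta_j=1$. Thus $\eta_j-y_j\le2\beta$ for every $j$, and

$$\bar x_0+\Lambda\sum_j(\eta_j-y_j)\le(\Lambda+3\Lambda h+1)\beta\le1-\beta .$$

We can therefore choose $x_0\ge\bar x_0$ so that the second inequality in the perturbed (4.5) is an equality. Now $y_0$ may increase without bound, and its cost is at most $-1+\beta<0$. This proves the claim.

(ii) If $(r',f')$ is within $\delta\beta$ of $(r(\theta),f)$, then every point of $F(r')$ has $\|u-\theta\|_1\le\beta$. By the claim, the problem is infeasible or unbounded.

(iii) If $(r',f')$ is within $\beta$ of $(r,f)$, then by (4.3) every point of $F(r')$ has $\|(u-e)_+\|_1\le\beta$. If there is such a point, apply the claim with $\theta=\min\{u,e\}$. □

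**THEOREM 4.2. Lower Bounds in the Dimensions.**

*(i) DIST is NP-complete for $m=1$, even with $M=0$ and $B=0$. On this class it is NP-hard to distinguish $\rho\le2^{-\nu^a}$ from $\rho\ge1$, for every fixed positive integer $a$.*

*(ii) Under ETH, no algorithm distinguishes $\rho\le1/2$ from $\rho\ge1$ for all LPECs in time $2^{o(\nu^2)}L^{O(1)}$.*

*(iii) For every $k$ there are matrices with $\nu=O(k)$, and a cost $f$, such that $\{r\mid\rho(r,f)=0\}$ is not a union of fewer than $2^{k(k-1)}$ convex sets.*

**Proof.** (i) Take a graph on $\{1,\dots,k\}$ with edge set $E$, and a positive integer $K$. Use the following system, with $h=0$ and every row multiplied by $|E|+2$:

$$s_{ij}\ge\theta_i-\theta_j,\quad s_{ij}\ge\theta_j-\theta_i\quad(ij\in E),\qquad\sum_{ij\in E}s_{ij}\le K-1 .$$

If all cuts have at most $K-1$ edges, then $\sum_{ij\in E}|\theta_i-\theta_j|\le K-1$ on the whole cube, by convexity. The system is then consistent at every $\theta$.

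If $\theta\in\{0,1\}^k$ defines a cut with at least $K$ edges, a solution of the relaxed system would give

$$K-\frac{|E|}{|E|+2}\le K-1+\frac1{|E|+2},$$

which is false. The system is then strongly inconsistent at $\theta$. Apply Lemma 4.1 and Theorem 2.1(i).

(ii) Write a 3-SAT formula with variables $X_{ij}$ and clauses $C_{aa'}$, where all four indices range over $1,\dots,k$. By repeating clauses and literals, we may assume that there are $k^2$ clauses of three literals each, with $k^2$ linear in the original number of clauses.

The binary digits of an integer nearest to $(2^k-1)\theta_i$ will represent $X_{i1},\dots,X_{ik}$, with $X_{i1}$ the lowest digit. We build a system with $O(k)$ rows and variables that exhibits a false clause.

Binary vectors $\alpha,\alpha'\in\{0,1\}^k$ with $e^T\alpha=e^T\alpha'=1$ select the clause. For each of the three literal positions, introduce a separate copy of the following variables and constraints. Let the literal in that position of $C_{aa'}$ involve the variable with indices $i(a,a')$ and $j(a,a')$, and let it be false when that variable equals $v(a,a')$. Take binary vectors $\mu,\mu',\chi\in\{0,1\}^k$ and a binary scalar $\chi_0$, with $e^T\mu=e^T\mu'=1$. For all $a'$, $i$ and $j$ require

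$$
\begin{aligned}
\alpha'_{a'}=1&\ \Longrightarrow\ \sum_l l\mu_l=\sum_ai(a,a')\alpha_a,\quad\sum_l l\mu'_l=\sum_aj(a,a')\alpha_a,\quad\chi_0=\sum_av(a,a')\alpha_a,\\
\mu_i=1&\ \Longrightarrow\ \Big|(2^k-1)\theta_i-\sum_{l=1}^k2^{l-1}\chi_l\Big|\le\tfrac12,\\
\mu'_j=1&\ \Longrightarrow\ \chi_j=\chi_0 .
\end{aligned}
$$

The first line identifies the literal. The second reads the digits of the relevant parameter, and the third says that the literal is false.

Each of these $O(k)$ conditions has the form "$\gamma=1$ implies $|T|\le t$", where $T$ is linear and $t\in\{0,\frac12\}$. When the selection vectors sum to one, $|T|\le2^k$ always holds. The condition is therefore equivalent to $\pm T\le t+2^k(1-\gamma)$. Write the equalities as pairs of inequalities, and multiply all rows by $4$. We obtain a system (4.1) of polynomial bit length with two properties.

(a) If an integer vector nearest to $(2^k-1)\theta$ represents an assignment that falsifies a clause, the system is consistent at $\theta$. Indeed, select that clause and the corresponding digits.

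(b) If $(2^k-1)\theta$ is an integer vector that represents a satisfying assignment, the system is strongly inconsistent at $\theta$. Indeed, every $T$ and every selection sum is then an integer, so relaxing the unscaled rows by $1/4$ changes nothing. A solution would exhibit a false clause.

Lemma 4.1 now gives an LPEC with $\nu=O(k)$ for which $\rho\le1/2$ if the formula is satisfiable, and $\rho\ge1$ if it is not. An algorithm with the stated running time would decide the formula in time $2^{o(k^2)}$, contrary to ETH.

(iii) Apply the construction of (ii) to the formula $\bigwedge_i\neg X_{i1}$. There are $2^{k(k-1)}$ points $\theta\in[0,1]^k$ at which all entries of $(2^k-1)\theta$ are even integers. At each of them $\rho(r(\theta),f)=0$, by (b) and Lemma 4.1(i).

The segment between any two of these points contains a $\theta'$ for which some entry of $(2^k-1)\theta'$ is an odd integer. There $\rho(r(\theta'),f)>0$, by (a) and Lemma 4.1(ii). Since $r(\cdot)$ is affine, no convex subset of the zero set contains two of the points $r(\theta)$. □

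**Remark 4.3.** Part (iii) limits a one-stage regularization without any complexity assumption. Suppose that a nonnegative function of $r$ has the same zeros as $\rho(\cdot,f)$, as any multiplicative approximation does. Suppose that it is the optimal value of a minimization problem that is jointly convex in $r$ and its variables, apart from $m'$ items. Each item is a linear complementarity condition, a binary variable, or a penalty term equal to the minimum of two affine functions.

The function is then the minimum of at most $2^{m'}$ nonnegative convex functions, so its zero set is a union of at most $2^{m'}$ convex sets. For the instances in (iii) this forces $m'\ge k(k-1)=\Omega(\nu^2)$, whatever the number of continuous variables. The penalty of [11] has only $m$ terms. The order of the exponent is sharp, since the proof of Theorem 2.1 writes $\rho$ as a minimum of $2^{O(\nu^2)}$ convex functions.

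The reduction in (i) follows the familiar passage from convex maximization to polyhedral containment; compare [6]. The count in (iii) is a form of the midpoint argument of Lubin, Vielma and Zadik [10].

## 5. Summary and Future Work

For 1-norm changes of the right-hand side and cost, the complexity of minimal regularization is as follows.

| Class of LPECs | Complexity of deciding $\rho<\kappa$ |
|---|---|
| $m=0$ | polynomial, by Phase I |
| $m=1$ | NP-complete |
| $M$ a P-matrix, $B=0$ | in coNP |
| $M=I$, $p=1$ | $\Sigma_2^P$-complete |
| $M$ symmetric positive semidefinite, $p=0$ | $\Sigma_2^P$-complete |

Unless the polynomial hierarchy collapses, the scheme of [11] cannot be made nearly minimal in general by constructing and solving polynomially many penalty problems of polynomial size.

Two questions remain open. The first is the complexity when the matrices may also change, as they may in the correction of linear systems [1]. The second is whether the lower bounds with exponent $\nu^2$ persist for $M=I$ and $p=1$. Our results do not address the least-violation approach to infeasibility alone, taken in [4] and in the second stage of [11].
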